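# Variance Reduction with Sparse Computation Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction lowers the amortized cost of a gradient step on a sum of $n$ terms from $n$ to $\sqrt n$. We show that the objective need not be a sum. Consider any sufficiently smooth computation graph with $N$ modules and depth $D$. After one full pass at a snapshot, one can sample a random graph with $O(D)$ modules in expectation whose value and gradient are exactly unbiased throughout a ball around the snapshot. Every realization obeys the chain-rule smoothness bound $L$ of the original graph, up to an absolute constant. Both the forward and the backward pass are sparse, and the overhead does not compound with depth. Combined with SPIDER, this finds an $\epsilon$-stationary point with

$$O\left(N+\frac{N\Delta}{R\epsilon}+\sqrt{ND}\,\frac{L\Delta}{\epsilon^2}\right)$$

module operations, where $\Delta$ is the initial gap and $R$ is the scale on which a snapshot remains valid. We prove a lower bound for all randomized algorithms that matches all three terms. The optimal amortized cost of a step is therefore the geometric mean of size and depth.

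## 1 Introduction

The loss of a machine learning model is computed by a program. We represent the program as a directed acyclic graph with one source $0$, one sink $\star$, and possibly parallel edges. Each edge $e=(u,v)$ carries a map $\phi_e$ between Euclidean spaces, called a *module*. The problem is

$$\min_{x\in\mathbb R^d} f(x)\triangleq z_\star(x),\qquad z_0(x)=x,\qquad z_v(x)=\sum_{e=(u,v)}\phi_e(z_u(x)).\tag{1}$$

A function of several arguments fits this form, because concatenation is a sum of coordinate embeddings. Let $N$ be the number of edges and $D$ the length of the longest path. Back-propagation computes $\nabla f$ with $O(N)$ module operations.

A finite sum is the case $D=1$. There, SPIDER (Fang et al., 2018) and SpiderBoost (Wang et al., 2019) need only $O(\sqrt N)$ operations per step on average, which is optimal (Peng et al., 2026). Applied to a deep model, these methods subsample the last sum and evaluate everything below a sampled term in full.

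Elibol et al. (2020) proposed to save inside the model as well. They use the snapshot to decide which gradient coordinates matter, and charge $k/d$ of a gradient for $k$ coordinates. To realize this price, they suggest sparsifying the forward pass layer by layer and differentiating the small graph that results. Their analysis does not cover that procedure, and they identify its implementation as a weakness of the method. This leaves a basic question: **how much of a computation graph must a variance-reduced step evaluate?**

A sparse forward pass faces three obstacles.

1. It is biased, since $\mathbb E\phi(Y)\ne\phi(\mathbb EY)$ for a nonlinear module.
2. Removing the bias takes several independent copies of $Y$. Doing so at every layer costs exponentially in $D$.
3. Variance reduction needs the sampled function to be smooth, and importance weights multiply across layers.

We overcome all three. First, we construct a debiasing operator that uses four samples on average and is uniformly bounded together with two derivatives. Second, we apply it only to the nonlinear remainder of a module at the snapshot, and only with small probability, so the recursion dies out. Third, we sample edges in proportion to their share of the chain-rule bound, which makes the importance weights telescope.

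The outcome is a reduction: near a snapshot, every smooth computation graph is an average of smooth graphs of expected size $O(D)$ (Theorem 1). It gives an amortized cost of $O(\sqrt{ND})$ per step (Theorem 2), which cannot be improved (Theorem 3). At one extreme this recovers the finite-sum rate. At the other, $D\asymp N$, it shows that gradient descent with full back-propagation is optimal.

Several lines of work are close. Oktay et al. (2021), Pankov & Harik (2025) and Bakong et al. (2026) randomize the backward pass without bias, but keep the forward pass exact. Chen et al. (2018) use stored activations as control variates in graph networks. Their estimator is biased, and its receptive field grows exponentially with depth. Randomized multilevel Monte Carlo (Rhee & Glynn, 2015) has been applied to nested expectations by Blanchet et al. (2017), Syed & Wang (2023) and Şen et al. (2026). These estimators need no snapshot, but their guarantees deteriorate at least exponentially with the nesting depth. Variance reduction has also been developed for particular graphs, notably chains of averages (Zhang & Xiao, 2021) and two-level trees (Jiang et al., 2022). Those results assume fewer derivatives than ours and use an oracle that returns whole Jacobian matrices.

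Section 2 describes the operator, the sparse graph and the algorithm. Section 3 states the upper and lower bounds, and Section 4 gives examples. Appendix A contains the proofs.

## 2 Stochastic Variance Reduction with Sparse Graphs

We first estimate $g(\mathbb EY)$ from independent copies of a random vector $Y$. For a map $h$ and points $\mu,y$, put $\gamma(s)=h(\mu+s(y-\mu))$ and

$$\mathcal B_th(\mu,y)=\gamma(t)-\gamma(0)-t\gamma'(t)=-\int_0^t s\,\gamma''(s)\,ds.\tag{2}$$

Let $t_k=1/(k+1)$ and $q_y(\mu)=\frac12\nabla^2g(\mu)[y-\mu,y-\mu]$. For $k\ge1$ define

$$H_k(\mu,y,y')=\mathcal B_{t_k}g(\mu,y)+t_kt_{k+1}\,q_y(\mu)-t_{k+1}\,\mathcal B_{t_k}q_y(\mu,y')+\mathbf 1_{\{k=1\}}\Big(g(\mu)-\tfrac12q_y(\mu)\Big).$$

Draw $K$ with $\mathbb P(K=k)=\pi_k=4/(k(k+1)(k+2))$, so that $\mathbb EK=2$. With independent copies $Y_1,Y_2,\dots$ of $Y$, the *debiasing operator* is

$$\operatorname{deb}(g;Y)=\frac1{\pi_K}H_K\Big(\frac{Y_1+\dots+Y_K}{K},\,Y_{K+1},\,Y_{K+2}\Big).$$

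It evaluates a bounded number of directional derivatives of $g$, of order at most three. It commutes with rescaling of the domain and the range of $g$. Throughout, derivatives are measured in the operator norm.

**Lemma 1.** *There is an absolute constant $C_1\ge1$ with the following property. Let $g$ be $C^6$ on a closed unit ball, with $\|\nabla^kg\|\le1$ for $0\le k\le6$. Let $Y(x)$ be a random $C^2$ function whose realizations satisfy $\|\nabla^jY(x)\|\le r^{-j}$ for $j=0,1,2$. Then*

$$\mathbb E\operatorname{deb}(g;Y(x))=g(\mathbb EY(x)),$$

*and every realization satisfies $\|\nabla_x^j\operatorname{deb}(g;Y(x))\|\le C_1r^{-j}$ for $j=0,1,2$.*

The operator combines the random truncation of Rhee & Glynn (2015) with a jackknife-type correction. For coin flips, Holtz et al. (2011) showed that smoothness beyond $C^2$ permits bounded unbiased estimators with finite expected sample size. Lemma 1 is a dimension-free statement of this kind that also controls derivatives. Its conclusion has the same form as its hypothesis, so it can be nested to any depth.

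### 2.1 Sparse Back-Propagation

Fix a snapshot $\bar x$ and write $\bar z_v=z_v(\bar x)$. For $e=(u,v)$, let

$$J_e=\nabla\phi_e(\bar z_u),\qquad \rho_e(y)=\phi_e(\bar z_u+y)-\phi_e(\bar z_u)-J_ey.$$

The matrix $J_e$ is never formed; it is only applied to vectors. Let $a_e>0$ and $b_e\ge0$ bound the first and second derivatives of $\phi_e$, in the sense made precise in Section 3.1. The chain rule then gives the bounds

$$G_0=1,\quad L_0=0,\qquad G_v=\sum_{e=(u,v)}a_eG_u,\qquad L_v=\sum_{e=(u,v)}\big(a_eL_u+b_eG_u^2\big)\tag{3}$$

for the first and second derivatives of $z_v$ at $\bar x$.

Split $z_v(x)-\bar z_v=\ell_v(x)+w_v(x)$ into its linear part and a remainder. Then $\ell_0=x-\bar x$, $w_0=0$, and

$$\ell_v=\sum_{e=(u,v)}J_e\ell_u,\qquad w_v=\sum_{e=(u,v)}\big(J_ew_u+\rho_e(\ell_u+w_u)\big).\tag{4}$$

Call a node *plain* if exactly one path leads to it from the source and $b_e=0$ along that path. The source is plain.

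We define random functions $\Lambda_v$, $W_v$, $Y_v$ of $x$, which estimate $\ell_v$, $w_v$, $\ell_v+w_v$ respectively. Set $\Lambda_0=x-\bar x$, and set $W_v=0$ whenever $L_v=0$. Every recursive invocation below uses fresh randomness.

* **Linear part.** Choose $e=(u,v)$ with probability $p=a_eG_u/G_v$, and set $\Lambda_v=J_e\Lambda_u/p$.
* **Remainder.** Choose a single term of the sum defining $L_v$. For each $e=(u,v)$, with probability $p=a_eL_u/L_v$ set $W_v=J_eW_u/p$, and with probability $p=b_eG_u^2/L_v$ set $W_v=\hat\rho_e/p$. Here
$$\hat\rho_e=\begin{cases}\rho_e(\Lambda_u)&\text{if }u\text{ is plain},\\ \operatorname{deb}(\rho_e;Y_u)&\text{otherwise.}\end{cases}$$
* **Activation.** Draw $\chi\sim\mathrm{Bernoulli}(1/8)$ and set $Y_v=\Lambda_v+8\chi W_v$. If $\chi=0$, then $W_v$ is not sampled.

The *sparse graph* is

$$F(x)=f(\bar x)+\langle\nabla f(\bar x),x-\bar x\rangle+W_\star(x).\tag{5}$$

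None of the random choices depends on $x$. So $F$ is an ordinary program, and ordinary back-propagation differentiates it.

A copy of $W$ follows one path and then branches into four copies of $Y$ on average. Each of these starts a new copy of $W$ with probability $1/8$, so the branching process is subcritical. The factor $8$ multiplies a second-order term and is harmless near $\bar x$. A similar mechanism underlies short-time branching representations of semilinear equations (Henry-Labordère et al., 2014).

We use $F$ in the normalized form of SPIDER (Fang et al., 2018), with the convention $0/\|0\|=0$.

**Algorithm 1: SPIDER with Sparse Graphs.**

> **Input:** initial point $x_0$, step length $\delta$, inner loop size $m$, outer loop size $T$.
>
> For $j=1,\dots,T$:
> 1. Run a full pass at $\bar x=x_{j-1}$. Store the activations and the sampling probabilities. Set $x^{(j)}_0=\bar x$ and $\nu_0=\nabla f(\bar x)$.
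> 2. For $t=0,\dots,m-1$, draw fresh copies $F_1,\dots,F_m$ of (5) and set
> $$x^{(j)}_{t+1}=x^{(j)}_t-\delta\frac{\nu_t}{\|\nu_t\|},\qquad \nu_{t+1}=\nu_t+\frac1m\sum_{i=1}^m\Big(\nabla F_i(x^{(j)}_{t+1})-\nabla F_i(x^{(j)}_t)\Big).$$
> 3. Let $x_j$ be whichever of $x_{j-1}$ and $x^{(j)}_m$ has the smaller value of $f$.
>
> **Output:** $x_{\rm out}$ drawn uniformly from $\{x^{(j)}_t:1\le j\le T,\ 0\le t<m\}$.

## 3 Theoretical Complexity Analysis

### 3.1 Notation and assumptions

Fix $R>0$, and let $B_u$ be the closed ball of radius $G_uR$ around $\bar z_u$. At a snapshot we assume the following for each edge $e=(u,v)$.

**A1.** $\|J_e\|\le a_e$, and $\phi_e$ is $C^2$ with $\|\nabla^2\phi_e\|\le b_e$ on $B_u$.

**A2.** If $u$ is not plain, then $L_uR\le G_u$, and $\phi_e$ is $C^6$ with
$$\|\nabla^k\phi_e\|\le b_e(G_uR)^{2-k}\quad\text{on }B_u,\qquad 3\le k\le6.$$

Every graph with $C^6$ modules satisfies these conditions for suitable $a_e,b_e$ and small enough $R$, uniformly over any compact set of snapshots. For an average of $L$-smooth $C^2$ functions, A2 is vacuous, $L_\star=L$, and $R$ is arbitrary.

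A *call* to module $e$ at a point $y$ returns one of the following, for $0\le k\le3$ and vectors chosen by the caller:

$$\nabla^k\phi_e(y)[h_1,\dots,h_k],\qquad\text{or}\qquad \nabla_y\big\langle\lambda,\nabla^k\phi_e(y)[h_1,\dots,h_k]\big\rangle.$$

Automatic differentiation computes either at a constant multiple of the cost of $\phi_e$ (Griewank & Walther, 2008). The bounds $a_e,b_e$ may depend on the snapshot, and one call supplies them for a given ball. Known global bounds are a special case.

We measure complexity in calls. Per call, our algorithm performs $O(1)$ further operations on input or output vectors of modules, and $O(1)$ random draws using alias tables. No large linear algebra is hidden in the count.

Let $\mathcal G(N,D,L,R,\Delta)$ be the class of problems (1), in all dimensions, such that:

* the graph has at most $N$ edges and depth at most $D$, where $D\le N$;
* $f(x_0)-\inf f\le\Delta$;
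* A1 and A2 hold with $L_\star\le L$ at every $\bar x$ with $f(\bar x)\le f(x_0)$.

### 3.2 Worst-case guarantee

Put $C_0=4C_1$ and $r=R/(8C_0)$.

**Theorem 1.** *Suppose A1 and A2 hold at $\bar x$. After $O(N)$ calls of preprocessing, the sparse graph (5) has the following properties on the ball $\|x-\bar x\|\le r$.*

1. *$\mathbb EF(x)=f(x)$ and $\mathbb E\nabla F(x)=\nabla f(x)$.*
2. *Every realization satisfies $\|\nabla^2F(x)\|\le C_0L_\star$.*
3. *Computing $F(x)$ and $\nabla F(x)$ takes $O(D)$ calls in expectation.*

The constants do not depend on the size, depth, in-degrees or dimensions of the graph.

**Theorem 2.** *Run Algorithm 1 on a problem in $\mathcal G(N,D,L,R,\Delta)$ with*

$$\delta=\min\Big\{\frac{\epsilon}{5C_0L},\,r\Big\},\qquad m=\Big\lfloor\min\Big\{\sqrt{N/D},\,\frac r\delta\Big\}\Big\rfloor,\qquad T=\Big\lceil\frac{2\Delta}{m\delta\epsilon}\Big\rceil.$$

*Then $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$, and the expected number of calls is at most a constant times*

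$$N+\frac{N\Delta}{R\epsilon}+\sqrt{ND}\,\frac{L\Delta}{\epsilon^2}.\tag{6}$$

Gradient descent with the same smoothness bound costs $O(NL\Delta/\epsilon^2)$. The last term of (6) dominates the second once $\epsilon\le LR\sqrt{D/N}$, and it is smaller than the cost of gradient descent by the factor $\sqrt{N/D}$.

**Remark 1.** If modules have unequal costs, the same proofs apply with $N$ the total cost and $D$ the largest cost of a path.

### 3.3 A matching lower bound

An algorithm may know the graph, call any module at any point, and compute without limit between calls.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $N\ge800$, $2\le D\le N$ and $\epsilon\le c\min\{\sqrt{L\Delta},LR\}$. Suppose a randomized algorithm achieves $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$ on every problem in $\mathcal G(N,D,L,R,\Delta)$. Then on some such problem its expected number of calls is at least $c$ times (6).*

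Thus (6) is the minimax complexity of the class, up to absolute constants.

The hard function is a gated chain in the style of Carmon et al. (2020). We use the radial map, the flat gate and the spreading of a hidden direction over all components found in Peng et al. (2026), and a smooth progress indicator from Arjevani et al. (2023). The new step forces each piece of a hidden direction to travel through about $D$ unknown rotations before it can be used. These rotations play the role of the long paths in lower bounds for decentralized optimization (Scaman et al., 2017).

**Remark 2.** The nonlinear modules in the hard instances read plain nodes, so only their second derivatives are constrained. This is why Theorem 3 is consistent with the better exponents in $\epsilon$ available when $f$ has a uniformly bounded third derivative (Carmon et al., 2017).

## 4 Examples

### 4.1 Compositions and Message Passing

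Consider $D$ composed averages of nonexpansive maps, with $N$ maps in total and derivatives of orders two to six bounded by a constant. Then $G_v=1$, $L=O(D)$, and we may take $R\asymp1/D$. The leading term of (6) is $D^{3/2}\sqrt N\,\Delta/\epsilon^2$. Zhang & Xiao (2021) state the factor $D^4\sqrt N$.

The coupled objective $\frac1{n_1}\sum_if_i\big(\frac1{n_2}\sum_jg_{ij}(x)\big)$ has depth two. The leading term is $O(\sqrt{n_1n_2}/\epsilon^2)$, compared with $O(n_1\sqrt{n_2}/\epsilon^2)$ in Jiang et al. (2022). In both comparisons we assume more derivatives but never form a Jacobian.

A smooth message-passing network with $H$ layers on a connected graph with $E$ edges has $N=O(HE)$ and $D=O(H)$. Near a snapshot, Theorem 1 gives an exactly unbiased gradient from $O(H)$ messages in expectation, whatever the degrees.

### 4.2 Attention

Consider a transformer with $d$ parameters and a fixed number of layers and heads. It is built from affine maps, exact softmax attention, residual connections, and an activation with bounded derivatives of orders one to six. Let $f$ be its average cross-entropy on $n$ sequences of $s$ tokens, plus weight decay with coefficient at most one. Suppose the inputs and the set $\{f\le f(x_0)\}$ are bounded in norm by $B\ge1$. Weight decay ensures that such a $B$ exists.

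**Corollary 1.** *A point with $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$ can be found with*

$$\mathrm{poly}(d,B)\left(ns^2\Big(1+\frac\Delta\epsilon\Big)+\frac{s\sqrt n\,\Delta}{\epsilon^2}\right)$$

*arithmetic operations and elementary function evaluations in expectation.*

The leading term is linear in the sequence length. For SpiderBoost over sequences it is quadratic. The gain is amortized, so it does not conflict with the hardness of computing a single attention gradient (Alman & Song, 2024). The dependence on $B$ is polynomial because the attention weights at the snapshot guide the sampling. This is the use of a snapshot that Elibol et al. (2020) had in mind.

## 5 Conclusion

Sparse back-propagation, including its forward pass, can be made exactly unbiased at a cost linear in depth. Under our assumptions, a graph of size $N$ and depth $D$ can then be optimized like a sum of $N/D$ terms that cost $D$ each, and no algorithm does better in the worst case.

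The result has limits. The constant $L$ is a chain-rule bound and ignores cancellation between edges, as individual smoothness does for sums. Splitting a dense layer into scalar modules can increase it greatly, so the gain depends on how a model is divided into modules. The algorithm stores the activations of the snapshot. We have not optimized constants or run experiments. It remains open how many derivatives are needed in A2, and whether an analogous theorem holds for ReLU networks.

## References

* J. Alman and Z. Song. The fine-grained complexity of gradient computation for training large language models. *NeurIPS*, 2024.
* Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
* K. Bakong, L. Massoulié, E. Oyallon and K. Scaman. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
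* J. Blanchet, D. Goldfarb, G. Iyengar, F. Li and C. Zhou. Unbiased simulation for optimizing stochastic function compositions. arXiv:1711.07564, 2017.
* Y. Carmon, J. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
* Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
* J. Chen, J. Zhu and L. Song. Stochastic training of graph convolutional networks with variance reduction. *ICML*, 2018.
* M. Elibol, L. Lei and M. I. Jordan. Variance reduction with sparse gradients. *ICLR*, 2020. arXiv:2001.09623.
* C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
* A. Griewank and A. Walther. *Evaluating Derivatives*, 2nd ed. SIAM, 2008.
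* P. Henry-Labordère, X. Tan and N. Touzi. A numerical algorithm for a class of BSDEs via the branching process. *Stochastic Process. Appl.*, 2014.
* O. Holtz, F. Nazarov and Y. Peres. New coins from old, smoothly. *Constr. Approx.*, 2011.
* W. Jiang, G. Li, Y. Wang, L. Zhang and T. Yang. Multi-block-single-probe variance reduced estimator for coupled compositional optimization. *NeurIPS*, 2022.
* D. Oktay, N. McGreivy, J. Aduol, A. Beatson and R. P. Adams. Randomized automatic differentiation. *ICLR*, 2021.
* S. Pankov and G. Harik. SUS backprop: linear backpropagation algorithm for long inputs in transformers. arXiv:2505.15080, 2025.
* Y. Peng, Z. Tang and W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
* C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
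* K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
* B. Şen, Y. Hu and D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075, 2026.
* Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. arXiv:2301.04095, 2023.
* Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh. SpiderBoost and momentum: faster variance reduction algorithms. *NeurIPS*, 2019.
* J. Zhang and L. Xiao. Multi-level composite stochastic optimization via nested variance reduction. *SIAM J. Optim.*, 2021. arXiv:1908.11468.

## A Technical Proofs

The letter $C$ denotes an absolute constant that may change from line to line.

### A.1 Preparatory results

**Proof of Lemma 1.** Fix $x$ and write $M_k=(Y_1+\dots+Y_k)/k$. In (2), take $\mu=M_k$, $y=Y_{k+1}$ and $t=t_k$. Then

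$$\gamma(t_k)=h(M_{k+1}),\qquad t_k\gamma'(t_k)=\nabla h(M_{k+1})(M_{k+1}-M_k).$$

By exchangeability, $\mathbb E[M_k\mid M_{k+1}]=M_{k+1}$, so the second expression has mean zero. Hence

$$\mathbb E\,\mathcal B_{t_k}h(M_k,Y_{k+1})=\mathbb Eh(M_{k+1})-\mathbb Eh(M_k).\tag{7}$$

Let $A_k=\mathbb Eg(M_k)$ and $Q_k=\mathbb Eq_Y(M_k)$, where $Y$ is independent of $M_k$. Apply (7) to $h=g$, and to $h=q_y$ conditionally on $y$. Since $t_kt_{k+1}=t_k-t_{k+1}$,

$$\mathbb EH_k(M_k,Y_{k+1},Y_{k+2})=(A_{k+1}-t_{k+1}Q_{k+1})-(A_k-t_kQ_k)+\mathbf 1_{\{k=1\}}(A_1-t_1Q_1).$$

The sum over $k$ telescopes. The $Q_k$ are bounded, so by the law of large numbers the sum equals $g(\mathbb EY)$.

Next we show that $H_k$ and its first two derivatives are bounded by $Ck^{-3}$ on the product of three unit balls. Let $\gamma(s)=g(\mu+s(y-\mu))$, so that $q_y(\mu)=\gamma''(0)/2$. By (2),

$$\mathcal B_{t_k}g(\mu,y)+t_kt_{k+1}q_y(\mu)=-\int_0^{t_k}s\int_0^s\gamma'''(s')\,ds'\,ds-t_k^2t_{k+1}\,q_y(\mu).$$

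As a function of $(\mu,y)$, the quantity $\gamma'''(s')$ has $C^2$ norm at most $C$, because $g$ has five bounded derivatives. So the display has $C^2$ norm at most $Ck^{-3}$.

The map $(\mu,y)\mapsto q_y(\mu)$ has $C^4$ norm at most $C$, because $g$ has six bounded derivatives. The integral in (2) then shows that $t_{k+1}\mathcal B_{t_k}q_y(\mu,y')$ has $C^2$ norm at most $Ck^{-3}$. The extra term for $k=1$ has bounded $C^2$ norm.

Thus $H_k/\pi_k$ is bounded in $C^2$, uniformly in $k$. This justifies exchanging the sum and the expectation, which proves unbiasedness. Finally, for $j=1,2$, the $j$-th derivative of $x\mapsto(M_K,Y_{K+1},Y_{K+2})$ has norm at most $\sqrt3\,r^{-j}$. The chain rule gives the derivative bounds. ∎

### A.2 Analysis of a single inner loop

**Proof of Theorem 1.** We prove by induction in topological order that, for $\|x-\bar x\|\le r$ and $j=0,1,2$,

$$\mathbb E\Lambda_v=\ell_v,\qquad\mathbb EW_v=w_v,\qquad\|\nabla^j\Lambda_v\|\le G_vr^{1-j},\qquad\|\nabla^jW_v\|\le C_0L_vr^{2-j},\tag{8}$$

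where the inequalities hold for every realization. This is clear at the source. The claims about $\Lambda_v$ follow from (4) and $\|J_e\|G_u/p\le G_v$.

Fix $e=(u,v)$. We have $8C_0L_ur=L_uR\le G_u$. This is A2 if $u$ is not plain, and holds because $L_u=0$ if it is. Put $s=2G_ur\le G_uR$. By (8) at $u$,

$$\mathbb EY_u=z_u-\bar z_u,\qquad\|\nabla^jY_u\|\le G_ur^{1-j}+8C_0L_ur^{2-j}\le s\,r^{-j}.\tag{9}$$

In particular, $z_u(x)\in B_u$.

Suppose $b_e>0$. We claim that

$$\mathbb E\hat\rho_e=\rho_e(\ell_u+w_u),\qquad\|\nabla^j\hat\rho_e\|\le C_0\,b_eG_u^2\,r^{2-j}.\tag{10}$$

If $u$ is plain, then $\Lambda_u=\ell_u$ is deterministic and $w_u=0$. So (10) follows from A1, since $\rho_e$ and its derivative vanish at $0$.

If $u$ is not plain, let $g(y)=\rho_e(sy)/(b_es^2)$ on the unit ball. By A1, its derivatives of orders $0,1,2$ are bounded by $1$. By A2, $\|\nabla^kg\|\le(s/(G_uR))^{k-2}\le1$ for $3\le k\le6$. By (9), Lemma 1 applies to $g$ and $Y_u/s$. Since $\hat\rho_e=b_es^2\operatorname{deb}(g;Y_u/s)$ and $C_1s^2=C_0G_u^2r^2$, we obtain (10).

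Now consider $W_v$. In the two cases of its definition, $\|\nabla^jW_v\|$ is at most

$$\frac{L_v}{a_eL_u}\cdot a_e\,C_0L_ur^{2-j}\qquad\text{or}\qquad\frac{L_v}{b_eG_u^2}\cdot C_0\,b_eG_u^2r^{2-j}.$$

Both equal $C_0L_vr^{2-j}$.

The expectation of $W_v$ is the sum of those terms in (4) that are chosen with positive probability. The remaining terms vanish: $L_u=0$ implies $w_u=0$ by (8), and $b_e=0$ implies that $\phi_e$ is affine on $B_u$. This also covers the case $L_v=0$, and completes the induction.

Taking $v=\star$ proves claims 1 and 2. The uniform derivative bounds justify differentiating under the expectation.

For claim 3, let $c^*$ be the largest expected number of calls needed to evaluate any $W_v$. It is finite, because the graph is finite and acyclic and $\mathbb EK<\infty$. A copy of $\Lambda_u$ uses at most $D$ calls, so a copy of $Y_u$ uses at most $D+c^*/8$ in expectation. A copy of $W_v$ applies at most $D$ Jacobians to a single $\hat\rho_e$. The latter uses $O(1)$ calls together with either one copy of $\Lambda_u$ or $K+2$ fresh copies of $Y_u$. Therefore

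$$c^*\le D+C+4\Big(D+\frac{c^*}8\Big),$$

which gives $c^*\le10D+2C$. Back-propagation through $F$ uses a bounded number of calls for each forward call. ∎

**Lemma 2.** *If $m\delta\le r$, then for each $j$,*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\|\nabla f(x_t^{(j)})\|\le\frac{\mathbb E[f(x_{j-1})-f(x_j)]}{m\delta}+\frac52C_0L\delta.$$

**Proof.** Step 3 ensures $f(x_{j-1})\le f(x_0)$, so Theorem 1 applies at the snapshot. All inner iterates lie within distance $r$ of it. On that ball, $f$ and every $F_i$ are $\bar L$-smooth, where $\bar L=C_0L$.

The error $\mathcal E_t=\nu_t-\nabla f(x^{(j)}_t)$ is a martingale starting at zero. Its increments have conditional second moment at most $\bar L^2\delta^2/m$. Hence $\mathbb E\|\mathcal E_t\|\le\bar L\delta$ for $t\le m$. By smoothness,

$$f(x^{(j)}_{t+1})\le f(x^{(j)}_t)-\delta\|\nabla f(x^{(j)}_t)\|+2\delta\|\mathcal E_t\|+\tfrac12\bar L\delta^2.$$

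Take expectations, sum over $t$, and use $f(x_j)\le f(x_m^{(j)})$. ∎

### A.3 Complexity analysis

**Proof of Theorem 2.** Averaging Lemma 2 over $j$ gives

$$\mathbb E\|\nabla f(x_{\rm out})\|\le\frac{\Delta}{m\delta T}+\frac52C_0L\delta\le\epsilon.$$

An outer iteration uses $O(N+m^2D)=O(N)$ calls in expectation. The quantity rounded down to obtain $m$ is at least one, so

$$m\delta\ge\frac12\min\Big\{\frac{\epsilon\sqrt{N/D}}{5C_0L},\,r\Big\}.$$

Substituting this into the total cost $O(NT)$ gives (6). ∎

**Proof of Corollary 1.** Write the network in the form (1), with one node for each attending pair of tokens. Then $N=O(ns^2)$ and $D=O(1)$, and a call costs $\mathrm{poly}(d)$ operations.

Represent attention for token $i$ by the sum over $j$ of the modules

$$(q_i,k_j,v_j)\mapsto e^{\langle q_i,k_j\rangle-c_i}\,(1,v_j),$$

followed by the module $(S_0,S_1)\mapsto S_1/S_0$. Here $c_i$ is the logarithm of the softmax normalizer at the snapshot. The function $f$ does not depend on $c_i$, so the proof of Theorem 2 allows us to reset $c_i$ at each snapshot.

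We claim that for some $P=\mathrm{poly}(d,B)\ge2$ there are weights $\omega_e>0$, summing to one over the edges into each node, such that

$$\|\nabla^k\phi_e\|\le P\omega_e\quad(1\le k\le6)\qquad\text{within distance }1/P\text{ of }\bar z_u.$$

All activations at the snapshot are bounded by $\mathrm{poly}(d,B)$, because attention outputs are convex combinations. For the exponential modules, let $\omega_e$ be the attention weight at the snapshot. For large enough $P$, the score changes by at most one on the ball, and the bound follows. For the division, $S_0=1$ at the snapshot, so $S_0\ge1/2$ on the ball. At the sink, use weight $1/(2ns)$ for each loss and $1/2$ for the weight decay. Every other node has bounded in-degree, and uniform weights suffice.

Take $a_e=b_e=P\omega_e$. By (3), $1\le G_v\le P^D$ and

$$L_v/G_v\le\max_{(u,v)}\,(L_u/G_u+G_u).$$

Hence $L_v/G_v\le DP^D$. So A1 and A2 hold with $R=1/(DP^{D+1})$ and $L=DP^{2D}$, and Theorem 2 applies. ∎

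### A.4 Lower bound

Let $x=(x_1,\dots,x_T)\in(\mathbb R^p)^T$, where $T$ now denotes the number of blocks. The initial point is the origin. Let $\sigma(w)=w/\sqrt{1+\|w\|^2}$. This map is $1$-Lipschitz, has bounded second derivative, and commutes with orthogonal maps. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$, equals $1$ on $[1/4,\infty)$, and satisfies $\Psi'\le10$. Given $\theta_1,\dots,\theta_T\in\mathbb R^p$, put $y_0=1$ and

$$y_t=\langle\theta_t,\sigma(x_t)\rangle,\qquad h_t=\Psi(y_{t-1})\,y_t,\qquad f(x)=\tfrac12\|x\|^2-\sum_{t=1}^Th_t.\tag{11}$$

**Lemma 3.** *Suppose $0.9\le\|\theta_t\|^2\le1.1$ for all $t$. Then $f(0)-\inf f\le2T$, and $\|\nabla f(x)\|>0.01$ whenever $y_T<1/4$.*

**Proof.** The first claim follows from $f(0)=0$ and $|h_t|\le2$.

For the second, suppose $\|\nabla f(x)\|\le0.01$. Put $y_{T+1}=0$, $\alpha_t=(1+\|x_t\|^2)^{-1/2}$ and $c_t=\Psi(y_{t-1})+\Psi'(y_t)y_{t+1}$. Block $t$ of the gradient is

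$$x_t-c_t\alpha_t\big(I-\sigma(x_t)\sigma(x_t)^\top\big)\theta_t.$$

Taking inner products with $\alpha_t\theta_t$ and with $x_t$ gives

$$\big|y_t-c_t\alpha_t^2(\|\theta_t\|^2-y_t^2)\big|\le0.011,\qquad\|x_t\|^2\le c_t\alpha_t^2y_t+0.01\|x_t\|.\tag{12}$$

If $y_t<0$, then $c_t\ge0$, and the first inequality gives $y_t\ge-0.011$. So $y_t\ge-0.011$ for every $t$.

Let $t$ be the first index with $y_t<1/4$. Then $c_t\ge1-10\cdot0.011=0.89$. The first inequality in (12) gives $c_t\alpha_t^2\le0.261/(0.9-1/16)<1/3$. The second then gives $\|x_t\|<1$. Hence $\alpha_t^2>1/2$ and $c_t<2/3$, a contradiction. ∎

In the next two lemmas, $p\to\infty$ with all other parameters fixed. All estimates are uniform over algorithms. A module that enters the sink reports $a_e=\|w\|+CT$ at input $w$. This bound is valid, reveals nothing, and does not affect $L_\star$, since $L_u=0$ at its tail.

**Lemma 4 (the cost of depth).** *Let $n\ge400$ and $\kappa,T\ge1$. There is a random graph with $n(\kappa+1)$ edges and depth $\kappa+1$ that computes (11) and has the following property. For every deterministic algorithm making at most $T\lfloor n\kappa/400\rfloor$ calls, with probability $1-o(1)$:*

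* *the hypothesis of Lemma 3 holds;*
* *A1 and A2 hold everywhere, for every $R$, with $L_\star\le C\sqrt n$;*
* *the output has $y_T<1/4$.*

**Proof.** *Construction.* The graph consists of $n$ internally disjoint paths from source to sink. The first $\kappa$ modules of path $i$ are linear maps $U_{i,1},\dots,U_{i,\kappa}$. Each is block diagonal, with $T$ independent Haar orthogonal blocks. Let $V_i=U_{i,\kappa}\cdots U_{i,1}$, with blocks $V_{i,t}$. Draw independent uniform unit vectors $\zeta_{i,t}$, and set

$$\xi_{i,t}=V_{i,t}^\top\zeta_{i,t},\qquad\theta_t=\frac1{\sqrt n}\sum_{i=1}^n\xi_{i,t},\qquad f_i^t(x)=\tfrac12\|x\|^2-\sqrt n\sum_{s\le t}\Psi(y_{s-1})\langle\xi_{i,s},\sigma(x_s)\rangle.$$

The last module of path $i$ is $w\mapsto\frac1nf_i^T(V_i^\top w)$. The graph therefore computes (11).

The $\xi_{i,t}$ are independent and uniform, so their pairwise inner products tend to zero in probability. Hence the hypothesis of Lemma 3 holds with probability $1-o(1)$. On that event $\|\nabla^2f_i^T\|\le C\sqrt n$, because each summand involves only two consecutive blocks. Report $(a_e,b_e)=(1,0)$ for the rotations and $b_e=C/\sqrt n$ for the last modules. All nodes other than the sink are plain, and $L_\star=C\sqrt n$.

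*A censored run.* Let $\tau=\lfloor n\kappa/400\rfloor$ and $Q=T\tau$. Pad the run to exactly $Q$ calls and divide it into $T$ phases of $\tau$ calls. In the *censored run*, the last modules use $f_i^t$ in place of $f_i^T$ during phase $t$.

A *test point* is either $V_i^\top w$, for a call to the last module of path $i$ at $w$, or the output, which we assign to the end of phase $T$. We show that in the censored run, with probability $1-o(1)$,

$$\text{every test point of phase }t\text{ has }y_s<1/8\text{ for all }s\ge t.\tag{13}$$

On this event, $f_i^t=f_i^T$ near each test point of phase $t$. The true and censored runs then coincide, and the lemma follows.

As a function of its own input $w$, the censored last module of path $i$ in phase $t$ is $1/n$ times

$$\tfrac12\|w\|^2-\sqrt n\sum_{s\le t}\Psi\big(\langle V_{i,s-1}\theta_{s-1},\sigma(w_{s-1})\rangle\big)\,\langle\zeta_{i,s},\sigma(w_s)\rangle,\tag{14}$$

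where the factor $\Psi$ is read as $1$ for $s=1$. This involves only rotation blocks of index less than $t$, and vectors $\zeta_{\cdot,s}$ with $s\le t$.

*Later blocks.* For $s>t$, the vectors $\zeta_{\cdot,s}$ are independent of the rotations and of the run through phase $t$. So $\mathbb Ey_s^2\le1/p$ at each test point of phase $t$.

*The current block.* Fix a time in phase $t$ and a rotation $U_{i,j}$. Let $E$ be the event that a test point $x$ occurs at this time, that it does not come from the last module of path $i$, and that $U_{i,j}$ has not yet been called in phase $t$. We claim

$$\mathbb E\big[\mathbf 1_E\,\langle\xi_{i,t},\sigma(x_t)\rangle^2\big]\le\frac Qp+\frac1{p-Q}.\tag{15}$$

Let $U$ be block $t$ of $U_{i,j}$, and write $V_{i,t}=PUP'$, where $P$ and $P'$ are products of the other blocks. By (14), through phase $t$ the answers depend on $U$ only through calls to $U_{i,j}$. Each such call reveals at most one product with $U$ or $U^\top$.

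Condition on all random objects other than $U$, and on the transcript of the phases before $t$. This fixes $U$ on a subspace $\mathcal K$ of dimension at most $Q$. By invariance of Haar measure, applied after each call, $U$ is conditionally a uniform isometry from $\mathcal K^\perp$ to $(U\mathcal K)^\perp$. The conditioning determines phase $t$ up to its first call to $U_{i,j}$. It therefore determines $E$ and, on $E$, the block $x_t$.

On $E$, the conditional second moment of

$$\langle\xi_{i,t},\sigma(x_t)\rangle=\langle P^\top\zeta_{i,t},\,UP'\sigma(x_t)\rangle$$

is thus at most $\|\Pi_{U\mathcal K}P^\top\zeta_{i,t}\|^2+1/(p-Q)$, where $\Pi$ denotes orthogonal projection. The earlier phases do not use $\zeta_{i,t}$, so it is independent of $(P,U\mathcal K)$. The first term therefore has expectation at most $Q/p$, which proves (15).

The number of times and rotations does not depend on $p$. So, with probability $1-o(1)$, all the inner products covered by (15) are $o(1)$ simultaneously. At a given test point, a path escapes (15) only if it is the path being tested, or all $\kappa$ of its rotations have been called in this phase. There are at most $1+\tau/\kappa\le n/200$ such paths. By near-orthogonality of the $\xi_{i,t}$,

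$$|y_t|\le\sqrt{1/200}+o(1)<1/8.$$

This proves (13). ∎

**Lemma 5 (the cost of snapshots).** *Let $n,T\ge1$. There is a random graph with $n+1$ edges and depth one that computes (11) with unit vectors $\theta_t$, and satisfies A1 and A2 everywhere with $R=1/64$ and $L_\star\le C$. Every deterministic algorithm making at most $nT/32$ calls outputs a point with $y_T<1/4$ with probability at least $7/8-o(1)$.*

**Proof.** Draw independent uniform unit vectors $\theta_t$ and independent uniform indices $i_t\in\{1,\dots,n\}$. Put $S_t=\sum_{s\ge t}\Psi(4y_s)$ and $\Gamma_t=1-\Psi(S_t)$. The modules are

$$\phi_0=\tfrac12\|x\|^2-\sum_t(1-\Gamma_t)h_t,\qquad\phi_i=-\sum_{t:\,i_t=i}\Gamma_th_t\quad(1\le i\le n).$$

*Smoothness.* Since $\Psi\ge0$, we have $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. Hence $\|\nabla S_t\|^2\le CS_t$. The Hessian of $S_t$ is block diagonal and has norm at most $C$. The derivatives of $\Psi$ vanish above $1/4$, so $\Gamma_t$ has $C^2$ norm at most $C$. The same then holds for $\Gamma_th_t$.

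On a ball of radius at most $1/64$, at most one function $\Gamma_th_t$ is not identically zero. Indeed, if $h_t\neq0$ somewhere on the ball, then $y_{t-1}\ge1/16$ on all of it, so $\Gamma_s=0$ there for every $s<t$. Since also $\|\nabla^2f\|\le C$, every module has Hessian norm at most $C$.

Report $b_i=0$ if $i\ge1$, the requested ball has radius at most $1/64$, and $\phi_i$ vanishes on it. Report $b_i=C$ otherwise. Then $L_\star\le2C$, and A2 is vacuous.

*A censored run.* In phase $t$, delete all terms $h_s$ with $s>t$, and delete the summands $\Psi(4y_s)$ with $s\ge t$ from every sum $S_{t'}$. In particular, $\Gamma_t=1$. Phase $t$ ends after its first call to module $i_t$.

If a query point of phase $t$ has $y_s\le1/64$ for all $s\ge t$, then the censored and true modules agree within distance $1/64$ of it. The answers, including the reported bounds, then agree.

During phase $t$, only module $i_t$ involves $\theta_t$. Hence the query points of phase $t$, and the output if it falls in that phase, are determined without using $\theta_t,\dots,\theta_T$. So with probability $1-o(1)$ they all satisfy $y_s\le1/64$ for $s\ge t$.

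Given the earlier phases, $i_t$ is uniform, and answers from other modules do not depend on it. So phase $t$ ends within $n/16$ calls with conditional probability at most $1/16$. If all $T$ phases end within $nT/32$ calls, then at least $T/2$ of them are this short. By Markov's inequality this has probability at most $1/8$. Otherwise the output falls in some phase $t\le T$, and has $y_T\le1/64$ except with probability $o(1)$. ∎

**Proof of Theorem 3.** Suppose a random problem has the following property: for every deterministic algorithm making at most $Q$ calls, with probability at least $3/4$ the problem lies in the class and $\|\nabla f(x_{\rm out})\|>3\epsilon$. Then no correct randomized algorithm has expected cost at most $Q/4$ on the whole class. Indeed, stopping it after $Q$ calls would change its output on a member of the class with probability at most $1/4$. Its expected gradient norm would then be at least $3\epsilon/2$ on some member.

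It suffices to exhibit such a random problem for each term of (6).

*First term.* Use $N$ parallel edges. One carries $\frac L2\|x\|^2$. A uniformly random one among the others carries $-4\epsilon\langle\theta,x\rangle$, where $\theta$ is a uniform unit vector in $\mathbb R^p$. The rest are zero, and all $N-1$ of these edges report $(a_e,b_e)=(4\epsilon,0)$. The gap is $8\epsilon^2/L\le\Delta$. With $(N-1)/8$ calls, the algorithm misses the random edge with probability at least $7/8$. Its output is then independent of $\theta$, and $\|Lx_{\rm out}-4\epsilon\theta\|>3\epsilon$ with probability $1-o(1)$. This gives $\Omega(N)$.

For the other two terms, let $\beta=300\epsilon$. For $\lambda>0$, replace each module $\phi$ that enters the sink by $\beta\lambda\,\phi(\cdot/\lambda)$. This multiplies gradients by $\beta$, the gap by $\beta\lambda$, the constant $L_\star$ by $\beta/\lambda$, and the radius by $\lambda$. Take $T=\lfloor\Delta/(2\beta\lambda)\rfloor$. By Lemma 3, the gap is at most $\Delta$, and $y_T<1/4$ implies a gradient norm above $3\epsilon$. If $T=0$, the term in question is $O(N)$ and is already covered.

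*Second term.* Apply Lemma 5 with $n=N-1$ and $\lambda=64R$. Then $L_\star\le C\epsilon/R\le L$ when $c$ is small enough. The bound is $\Omega(NT)=\Omega(N\Delta/(R\epsilon))$.

*Third term.* Apply Lemma 4 with $\kappa+1=\min\{D,\lfloor N/400\rfloor\}$ and $n=\lfloor N/(\kappa+1)\rfloor$. Then $400\le n\le800N/D$ and $n\kappa\ge N/4$. Take $\lambda=C\sqrt n\,\beta/L$, so that $L_\star\le L$. The bound is

$$\Omega(NT)=\Omega\Big(\frac{N}{\sqrt n}\cdot\frac{L\Delta}{\epsilon^2}\Big)=\Omega\Big(\sqrt{ND}\,\frac{L\Delta}{\epsilon^2}\Big).$$

The largest of the three terms is at least one third of their sum. ∎
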